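\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ul}{\lfloor nt\rfloor}
\allowdisplaybreaks

\begin{document}

\title[Volatility from a single linear functional]{A law of large numbers for volatility from a single linear functional of a stochastic evolution equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semigroup-adjusted realised covariation of Benth, Schroers and Veraart requires observations of the whole state of a stochastic evolution equation. We show that the integrated volatility in any one direction can be recovered from the scalar time series in that direction alone. This holds for every strongly continuous semigroup on a Hilbert space and for arbitrary drift, volatility and initial value. The estimator is a logarithmic average of the modulus of the cosine transform of the increments. Realised variance has the same property if and only if the semigroup is analytic, and on $L^p$ with $p>2$ no estimator has it for the translation group. For directions of Favard regularity $\gamma$, a second estimator attains the minimax rate $n^{-\min(\gamma,1/2)}$ up to a logarithm. For $\gamma>1/2$ it satisfies the same central limit theorem as the estimator that uses the whole state.
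\end{abstract}

\maketitle

\section{Introduction}

The integrated volatility of a continuous It\^o semimartingale is the limit of its sums of squared increments. A large statistical theory rests on this fact, see \cite{BNS02,JP12}. Benth, Schroers and Veraart \cite{BSV22} extended it to processes
\begin{equation}\label{mild}
Y_t=\cS(t)Y_0+\int_0^t\cS(t-s)\alpha_s\,ds+\int_0^t\cS(t-s)\sigma_s\,dW_s,\qquad t\in[0,T],
\end{equation}
where $\cS$ is a $C_0$-semigroup on a separable Hilbert space $H$. With $\Delta_n=1/n$ and $t_j=j\Delta_n$, they showed that the semigroup-adjusted realised covariation
\[
SARCV^n_t=\sum_{j=1}^{\ul}\big(Y_{t_j}-\cS(\Delta_n)Y_{t_{j-1}}\big)^{\otimes2}
\]
converges to $\int_0^t\sigma_s\sigma_s^*ds$. Central limit theorems followed in \cite{BSV24}, and jumps were included in \cite{Sch24}.

The adjustment uses the whole state. Even the single number $\langle SARCV^n_tg,g\rangle$ requires measurements of $Y$ along $\cS(\Delta_n)^*g$, a direction that changes with $n$. As noted in \cite[Section 6]{BSV22}, data often consist of finitely many linear functionals. The remedy proposed there is to reconstruct the state by smoothing, which needs many functionals. In this article we suppose that there is only one. For a fixed $g\in H$, we ask whether
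\begin{equation}\label{target}
V_t:=\int_0^t\|\sigma_s^*g\|^2ds\qquad\text{can be recovered from}\qquad X_{t_j}:=\langle Y_{t_j},g\rangle,\quad t_j\le t.
\end{equation}

In general $X$ is not a semimartingale and $V$ is not its quadratic variation. Past shocks remain in the unobserved part of the state, from where they can produce oscillations in $X$ that are much rougher than Brownian motion. Nevertheless, the answer is always yes. Put
\begin{equation}\label{estimator}
Z^n_t(\theta):=\sqrt2\sum_{j=1}^{\ul}\cos(j\theta)(X_{t_j}-X_{t_{j-1}}),\qquad
\widehat V^n_t:=\frac{\pi}{2}\bigg(\frac{2}{\log n}\int_{\pi/\sqrt n}^{\pi}|Z^n_t(\theta)|\frac{d\theta}{\theta}\bigg)^2 .
\end{equation}
Our main result, Theorem \ref{T:main}, is that $\widehat V^n_t\to V_t$ in probability for every process \eqref{mild} and every $g\in H$. Three further results complete the picture.
\begin{itemize}
\item Realised variance solves \eqref{target} for all $Y$ and $g$ exactly when $\cS$ is analytic (Theorem \ref{T:analytic}).
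\item If $\|(\cS(r)^*-I)g\|=O(r^\gamma)$, the optimal rate is $n^{-\min(\gamma,1/2)}$, up to a logarithm. For $\gamma>1/2$, the single series gives an estimator with the same limit law as $\langle SARCV^n_tg,g\rangle$ (Corollary \ref{C:clt} and Proposition \ref{P:lower}).
\item The Hilbert space is essential. On $L^p$, $p>2$, two solutions can give the same law of $X$ and different values of $V$ (Proposition \ref{P:Lp}).
\end{itemize}

The closest earlier results concern the unadjusted realised covariation. Section 3.4 of \cite{BSV24} gives regularity conditions under which the adjustment can be dropped, and examples where it cannot. Petersson and Schroers \cite[Theorem 2.1]{PS25} drop it for constant volatility and a negative definite self-adjoint generator with compact inverse. Kloster and Benth \cite{KB26} observe finitely many local averages over a long time span, and recover a semigroup-weighted volatility when the observed functionals satisfy a closure condition under the semigroup. Observations at fixed spatial points have been studied for parabolic equations \cite{BT20,Ch20} and the wave equation \cite{TTZ26}. There the noise is rougher than ours, and the normalisation comes from the particular equation and noise. To our knowledge, \eqref{target} has not been considered for general $\cS$, $\sigma$ and $g$.

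We borrow several ideas. That a random trigonometric polynomial is nearly Gaussian at a random frequency is due to Salem and Zygmund \cite{SZ54}; see \cite{AP23} for the fluctuations. Nonlinear averages of the periodogram have been used to suppress spectral peaks in stationary time series \cite{vS94}. The Fourier estimators of volatility in \cite{DS94,MM09}, by contrast, are quadratic in the data. Our second estimator transfers to the frequency domain the characteristic function device of Jacod and Todorov \cite{JT14}. Finally, we use the logarithmic bound for power bounded operators on Hilbert space that goes back to Peller \cite{Pe82}; see \cite{ALM20} for semigroups. Our main observation is that this logarithm is exactly cancelled by the normalisation in \eqref{estimator}. As a result, $(\widehat V^n_t)^{1/2}$ is continuous in $g$ uniformly in $n$, a property that realised variance lacks.

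Section \ref{S:prelim} fixes the notation and states three lemmas. Section \ref{S:LLN} contains the law of large numbers and the rates. Section \ref{S:appl} treats particular semigroups and state spaces. The proofs are in Section \ref{S:proofs}, and Section \ref{S:disc} concludes. The preliminary lemmas are proved in the Appendix.

\section{Notation and some preliminary results}\label{S:prelim}

Let $H$ and $U$ be real separable Hilbert spaces, complexified where necessary. Let $W$ be a cylindrical Wiener process on $U$, defined on a filtered probability space with the usual conditions; see \cite{DPZ14}. Our $\sigma_s$ thus corresponds to $\sigma_sQ^{1/2}$ in \cite{BSV22}. The letter $B$ denotes scalar Brownian motions. The semigroup $\cS$ has generator $A$, and we fix $\kappa\ge1$ and $\omega\ge0$ with $\|\cS(t)\|\le\kappa e^{\omega t}$. We write $\cS_n:=\cS(\Delta_n)$ and always take $n\ge3$.

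We call \eqref{mild} a \emph{mild It\^o process} if $Y_0$ is $\mathcal F_0$-measurable, $\alpha$ and $\sigma$ are predictable with values in $H$ and $L_{\HS}(U,H)$, and
\[
\int_0^T\big(\|\alpha_s\|+\|\sigma_s\|_{\HS}^2\big)ds<\infty\qquad\text{almost surely.}
\]
The coefficients may depend on $W$ and $Y$ in any predictable way. For $g\in H$ let
\[
c_s:=\|\sigma_s^*g\|^2,\qquad M_t:=\int_0^t\langle\sigma_s^*g,dW_s\rangle,\qquad \eta_n:=\sup_{0\le r\le\Delta_n}\|(\cS(r)^*-I)g\|.
\]
Then $V$ is the quadratic variation of the unobserved local martingale $M$. We write $\Delta^n_jX:=X_{t_j}-X_{t_{j-1}}$, and likewise for other processes. The realised variance is $RV^n_t:=\sum_{j\le \ul}(\Delta^n_jX)^2$.

Let $\nu$ be the uniform distribution on $[0,\pi]$, and let $\|\cdot\|_p$ be the norm of $L^p(\nu)$. We always write $z=e^{i\theta}$. The functions $\phi_j(\theta):=\sqrt2\cos(j\theta)$, $j\ge1$, are orthonormal in $L^2(\nu)$ and have mean zero. In particular, $RV^n_t=\|Z^n_t\|_2^2$. Let $\mu_n$ be the probability measure with $\nu$-density
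\[
\rho_n(\theta):=\frac{2\pi}{\theta\log n}\one_{[\pi/\sqrt n,\pi]}(\theta),
\]
and put $\|f\|_{\mu_n}:=\int|f|d\mu_n$. Then $\widehat V^n_t=\frac\pi2\|Z^n_t\|_{\mu_n}^2$, and
\begin{equation}\label{rho}
\|\rho_n\|_2^2\le\|\rho_n\|_\infty=\frac{2\sqrt n}{\log n},\qquad |1-z|\,\rho_n(\theta)\le\frac{2\pi}{\log n}.
\end{equation}

The first lemma is a Hilbert--Schmidt version of Peller's logarithmic bound.

\begin{lemma}\label{L:res}
Let $r_n:=e^{-(\omega+1)\Delta_n}$ and $R_n(z):=(I-zr_n\cS_n)^{-1}$. For every Hilbert--Schmidt operator $L$ with values in $H$ and every $h\in H$,
\[
\int\|L^*R_n(z)^*h\|\,d\nu\le2\kappa^2(2+\log n)\|L\|_{\HS}\|h\|.
\]
In particular, $\int|\langle R_n(z)x,h\rangle|\,d\nu\le2\kappa^2(2+\log n)\|x\|\|h\|$ for all $x\in H$.
\end{lemma}

The second says that a drift affects only low frequencies.

\begin{lemma}\label{L:drift}
For $a\in L^1(0,T)$ and $m\le nT$, let $D_m:=\sum_{j=1}^m\phi_j\int_{t_{j-1}}^{t_j}a_s\,ds$. Then $\max_m\|D_m\|_{\mu_n}\to0$. If $a\in L^2(0,T)$, then for every $\delta\in(0,\pi)$,
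\[
\max_m\|D_m\|_2\le\Delta_n^{1/2}\|a\|_{L^2(0,T)},\qquad \max_m\|D_m\one_{[\delta,\pi]}\|_2=o(\Delta_n^{1/2}).
\]
\end{lemma}

The third will be used to show when realised variance fails.

\begin{lemma}\label{L:gauss}
Let $T=1$, $Y_0=0$ and $\alpha=0$, and let $\sigma$ be constant and deterministic. With $f(s):=\sigma^*\cS(s)^*g$,
\[
\EE[RV^n_1]\ge\frac n3\int_0^{1/2}\|f(s+\Delta_n)-f(s)\|^2ds.
\]
Moreover, if $(RV^n_1)_n$ is bounded in probability, then $\sup_n\EE[RV^n_1]<\infty$.
\end{lemma}

\section{The weak law of large numbers}\label{S:LLN}

\subsection{Technical assumptions}

Our results are uniform over a set of times $\cT\subset[0,T]$ with the following property.

\begin{assumption}\label{A:times}
The sequence $\sup_{t\in\cT}\|Y_{\ul/n}\|$ is bounded in probability.
\end{assumption}

This is no restriction for convergence at a fixed time: every finite set $\cT$ satisfies it, by the localisation in Section \ref{S:basic}. One may take $\cT=[0,T]$ whenever $Y$ has a version with bounded paths, as it does for contraction semigroups and for groups.

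The other two assumptions are needed only for rates.

\begin{assumption}\label{A:coef}
Almost surely, $\sup_{s\le T}c_s<\infty$ and $\int_0^T\langle\alpha_s,g\rangle^2ds<\infty$.
\end{assumption}

\begin{assumption}\label{A:favard}
For some $\gamma\in(0,1]$ we have $\eta_n=O(\Delta_n^\gamma)$.
\end{assumption}

Assumption \ref{A:favard} says that $g$ lies in the Favard space of order $\gamma$ of the adjoint semigroup. No continuity of $\sigma$ in time, and no regularity of its range, is required.

\subsection{The main result}

\begin{theorem}\label{T:main}
Let $\cS$ be any $C_0$-semigroup on $H$, let $Y$ be any mild It\^o process, and let $g\in H$. Then, for every $t\in[0,T]$,
\[
\widehat V^n_t\stackrel{\PP}{\longrightarrow}\int_0^t\|\sigma_s^*g\|^2ds\qquad\text{as }n\to\infty .
\]
Under Assumption \ref{A:times}, $\sup_{t\in\cT}|\widehat V^n_t-V_t|\to0$ in probability.
\end{theorem}

\begin{remark}
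The estimator is computed from the numbers $X_{t_j}$ alone, so $H$, $\cS$ and $g$ need not be known. If $d$ functionals $g_1,\dots,g_d$ are observed, we can apply the theorem to $g_k\pm g_l$. By polarisation this recovers the matrix $(\int_0^t\langle\sigma_s\sigma_s^*g_k,g_l\rangle ds)_{k,l\le d}$.
\end{remark}

\subsection{Rates of convergence and a central limit theorem}

When $g$ has some regularity, we can give all frequencies the same weight. For a deterministic sequence $u_n\in(0,1]$, define
\[
\widetilde V^n_t:=-\frac{2}{u_n^2}\log\int\cos\big(u_nZ^n_t(\theta)\big)\,\nu(d\theta).
\]
If the integral is not positive, set $\widetilde V^n_t:=0$. This estimator reproduces the realised variance of the unobserved martingale.

\begin{theorem}\label{T:rate}
Under Assumptions \ref{A:times}, \ref{A:coef} and \ref{A:favard},
\begin{equation}\label{expansion}
\sup_{t\in\cT}\bigg|\widetilde V^n_t-\sum_{j=1}^{\ul}(\Delta^n_jM)^2\bigg|
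=O_\PP\Big(u_n\Delta_n^{1/2}+\frac{\Delta_n^\gamma\log n}{u_n}\Big)+o_\PP(\Delta_n^{1/2}).
\end{equation}
\end{theorem}

\begin{corollary}\label{C:clt}
Let Assumptions \ref{A:coef} and \ref{A:favard} hold, and fix $t\in(0,T]$.
\begin{itemize}
\item[(i)] For $u_n=1$, we have $\widetilde V^n_t-V_t=O_\PP(\Delta_n^{1/2}+\Delta_n^\gamma\log n)$.
\item[(ii)] Let $\gamma>1/2$ and $u_n=1/\log n$. Then $\sqrt n(\widetilde V^n_t-V_t)$ converges stably in law to a centred mixed normal variable with conditional variance $2\int_0^tc_s^2ds$. If $V_t>0$ almost surely, then
\[
\frac{\widetilde V^n_t-V_t}{\big(\frac23\sum_{j\le\ul}(\Delta^n_jX)^4\big)^{1/2}}\stackrel{d}{\longrightarrow}N(0,1).
\]
\end{itemize}
\end{corollary}

The mixed normal limit in (ii) is the one obtained for $\langle SARCV^n_tg,g\rangle$ in \cite[Theorem 3.2]{BSV24}, under the condition $\gamma\ge1/2$.

\section{Applications}\label{S:appl}

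\subsection{Semigroups}

\subsubsection{Analytic semigroups}
We first determine the semigroups for which ordinary squared increments are always enough.

\begin{theorem}\label{T:analytic}
For a $C_0$-semigroup $\cS$ on $H$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cS$ is analytic.
\item[(b)] For every $T$ and every mild It\^o process,
\[
\sup_{t\le T}\bigg\|\sum_{j=1}^{\ul}(\Delta^n_jY)^{\otimes2}-\int_0^t\sigma_s\sigma_s^*ds\bigg\|_{\HS}\stackrel{\PP}{\longrightarrow}0.
\]
\item[(c)] For all $b,g\in H$, the realised variances $RV^n_1$ of $X_t=\int_0^t\langle\cS(t-s)b,g\rangle dB_s$ are bounded in probability.
\end{itemize}
\end{theorem}

Every non-analytic semigroup therefore has a model, with constant one-factor volatility, in which realised variance is not even tight while $\widehat V^n$ is consistent.

\subsubsection{A vibrating beam}
Consider the hinged beam $\partial_t^2y=-\partial_x^4y+\text{noise}$ on $(0,\pi)$, started at rest. In the basis $\sqrt{2/\pi}\sin(kx)$, let its modes satisfy
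\[
dy_k=v_k\,dt,\qquad dv_k=-k^4y_k\,dt+k^{-\beta/2}dB^k,\qquad 2<\beta<3,
\]
with independent $B^k$. We observe the velocity at the midpoint,
\[
X_t=\sqrt{2/\pi}\sum_k\sin(k\pi/2)v_k(t).
\]
Choose $\delta\in(\frac12,\frac{\beta-1}2)$ and give $H$ the squared norm $\sum_kk^{2\delta}(k^4y_k^2+v_k^2)$. Then $\sigma$ is Hilbert--Schmidt and $X$ is a bounded functional of the state. The semigroup is a unitary group, which rotates $(k^2y_k,v_k)$ with angular speed $k^2$. In Lemma \ref{L:gauss} we have
\[
\|f(s+\Delta_n)-f(s)\|^2=\frac8\pi\sum_{k\text{ odd}}k^{-\beta}\sin^2\big(k^2\Delta_n/2\big)\sin^2\big(k^2(s+\Delta_n/2)\big).
\]
The terms with $n\le k^2\le4n$ show that $\EE[RV^n_1]$ grows at least like $n^{(3-\beta)/2}$. In spite of this, Theorem \ref{T:main} gives $\widehat V^n_t\to\frac{2t}{\pi}\sum_{k\text{ odd}}k^{-\beta}$, uniformly on compacts in probability. Moreover,
\[
\eta_n^2\le\sum_kk^{-2\delta}\min(4,k^4\Delta_n^2)=O(\Delta_n^{\delta-1/2}).
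\]
Hence $\widetilde V^n_t$, with $u_n=1$, has error $O_\PP(\Delta_n^\gamma)$ for every $\gamma<(\beta-2)/4$.

\subsubsection{The translation group and optimality}\label{S:shift}
Let $\mathbb T=\R/2\mathbb Z$ carry normalised Lebesgue measure. Let $H=L^2(\mathbb T)$, $\cS(t)h=h(\cdot+t)$ and $e_k(x):=\sqrt2\cos(\pi kx)$. Denote by $\mathcal M_\gamma$ the class of models $X_t=\int_0^t\langle\cS(t-s)b,g\rangle dB_s$, $t\le1$, with
\[
\|b\|\le2,\qquad\|g\|\le2,\qquad\|(\cS(r)^*-I)g\|\le2\pi r^\gamma\quad\text{for all }r\ge0.
\]

\begin{proposition}\label{P:lower}
Let $\gamma\in(0,1]$.
\begin{itemize}
\item[(i)] The bound of Corollary \ref{C:clt}(i), at $t=1$, holds uniformly over $\mathcal M_\gamma$.
\item[(ii)] Every estimator $\check V$ based on $X_{t_0},\dots,X_{t_n}$, even one that uses $\cS$ and $g$, satisfies
\[
\sup_{\mathcal M_\gamma}\PP\Big(|\check V-V_1|\ge\tfrac12n^{-\min(\gamma,1/2)}\Big)\ge\tfrac14 .
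\]
\item[(iii)] $\sup_{\mathcal M_\gamma}\EE[RV^n_1-V_1]\ge(n/3-1)\,n^{-2\gamma}$.
\end{itemize}
\end{proposition}

By (iii), the worst-case bias of realised variance does not vanish for $\gamma\le1/2$, and it is not $o(n^{-1/2})$ for $\gamma\le3/4$; compare \cite[Section 3.4]{BSV24}. For $\widetilde V^n$, the corresponding thresholds are $0$ and $1/2$.

\begin{remark}
In \eqref{estimator}, the first power cannot be replaced by a higher one, and $\mu_n$ cannot be replaced by $\nu$. Take $\alpha=0$, $\sigma=0$ and $Y_0=g=e_n$. Then $X_{t_j}=(-1)^j$ and $Z^n_1(\pi-x)=2\sqrt2\sum_{j\le n}\cos(jx)$. So $\|Z^n_1\|_1$ is of order $\log n$, and $\int|Z^n_1|^pd\mu_n$ is at least of order $n^{p-1}/\log n$ for $p>1$. Since $Z^n_1$ is bilinear in $(Y_0,g)$, the Banach--Steinhaus theorem gives, for each of these statistics, a fixed pair $(Y_0,g)$ for which it is unbounded, although $V=0$.
\end{remark}

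\subsection{State spaces other than Hilbert spaces}

Equation \eqref{mild} also makes sense in $L^p(\mathbb T)$ for $2<p<\infty$. For $g$ in the dual space $L^{p'}(\mathbb T)$, the target $V$ is again the quadratic variation of $\langle\int_0^\cdot\sigma_sdW_s,g\rangle$. Here it cannot be identified, even from a continuous record of $X$.

\begin{proposition}\label{P:Lp}
Let $2<p<\infty$ and let $\cS$ be the translation group on $L^p(\mathbb T)$. There are $g\in L^{p'}(\mathbb T)$ and two $L^p(\mathbb T)$-valued Gaussian processes $Y,Y'$ of the form \eqref{mild}, with deterministic volatilities, such that $\langle Y,g\rangle$ and $\langle Y',g\rangle$ have the same law on $[0,1]$, while $V_t=t$ and $V'_t=t+t^2$.
\end{proposition}

\section{Proofs}\label{S:proofs}

\subsection{Proofs of results in Section \ref{S:LLN}}

\subsubsection{Localisation and basic estimates}\label{S:basic}

Let $N:=\lfloor nT\rfloor$. The index $m$ ranges over $0,\dots,N$, and we write $Z_m:=Z^n_{t_m}$. The symbol $\sup_\cT$ means the supremum over $m=\ul$ with $t\in\cT$.

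For $K>0$, replace $Y_0$ by $Y_0\one_{\{\|Y_0\|\le K\}}$, and set $\alpha$ and $\sigma$ to zero once $\int_0^t(\|\alpha_s\|+\|\sigma_s\|_{\HS}^2)ds$ reaches $K$. Under Assumption \ref{A:coef}, also replace $\sigma$ by $\sigma\one_{\{c\le K\}}$. This leaves $M$, $V$ and all grid values of $Y$ unchanged on an event $\Omega_K$, and $\PP(\Omega_K)\to1$ as $K\to\infty$. We may therefore assume
\begin{equation}\label{loc}
\|Y_0\|\le K,\qquad\int_0^T\big(\|\alpha_s\|+\|\sigma_s\|^2_{\HS}\big)ds\le K,
\end{equation}
and also $c\le K$ under Assumption \ref{A:coef}. By the Burkholder--Davis--Gundy inequality we then have $\sup_{t\le T}\EE\|Y_t\|^4<\infty$. In particular, finite sets satisfy Assumption \ref{A:times}.

Statements in probability that use Assumption \ref{A:times} are understood on $\Omega_K$, which is all that is needed. Constants $C$ may change from line to line but do not depend on $n$ or $m$.

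The next lemma is the key estimate.

\begin{lemma}\label{L:levels}
For deterministic $h\in H$, let $F^h_m(\theta):=\sum_{j=0}^{m-1}z^j\langle Y_{t_j},h\rangle$. There are a constant $C=C(K,\kappa,\omega,T)$ and random variables $\Xi^h_n\ge0$ with $\EE[\Xi^h_n]\le1$ such that, for all $m\le N$,
\[
\|F^h_m\|_1\le C\|h\|\log n\,\big(\|Y_{t_m}\|+\Xi^h_n\big).
\]
\end{lemma}

\begin{proof}
Write $Y_{t_j}-r_n\cS_nY_{t_{j-1}}=a_j+\zeta_j$, where
\[
a_j:=(1-r_n)\cS_nY_{t_{j-1}}+\int_{t_{j-1}}^{t_j}\cS(t_j-s)\alpha_sds,\qquad
\zeta_j:=\int_{t_{j-1}}^{t_j}\cS(t_j-s)\sigma_sdW_s .
\]
Since $1-r_n\le(\omega+1)\Delta_n$, \eqref{loc} gives $\sum_{j\le N}\EE\|a_j\|\le C$ and $\sum_{j\le N}\EE\|\zeta_j\|^2\le C$. Multiplying by $z^j$ and summing, we get
\[
(I-zr_n\cS_n)\sum_{j=0}^{m-1}z^jY_{t_j}=Y_0-z^mY_{t_m}+\sum_{j=1}^mz^ja_j+\sum_{j=1}^mz^j\zeta_j .
\]
Apply $R_n(z)$ and take the inner product with $h$. By Lemma \ref{L:res}, applied pathwise, the first three terms contribute at most
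\[
C\|h\|\log n\Big(\|Y_0\|+\|Y_{t_m}\|+\sum_{j\le N}\|a_j\|\Big)
\]
to $\|F^h_m\|_1$.

For fixed $z$, the last term is a martingale in $m$. Let $\Gamma:=\sum_{j\le N}\EE[\zeta_j^{\otimes2}]$. This operator is deterministic and positive, and $\|\Gamma^{1/2}\|_{\HS}^2=\sum_j\EE\|\zeta_j\|^2\le C$. Doob's inequality gives
\[
\EE\max_{m}\Big|\sum_{j=1}^mz^j\langle\zeta_j,R_n(z)^*h\rangle\Big|\le2\|\Gamma^{1/2}R_n(z)^*h\|.
\]
By Lemma \ref{L:res}, the $\nu$-integral of the right-hand side is at most $C\|h\|\log n$. We obtain $\Xi^h_n$ by collecting and normalising the bounds that do not depend on $m$.
\end{proof}

Next we decompose the increments as
\begin{equation}\label{incr}
\Delta^n_jX=\Delta^n_jM+d_j+\varepsilon_j+\langle Y_{t_{j-1}},h_n\rangle,\qquad h_n:=(\cS_n^*-I)g,
\end{equation}
where
\[
d_j:=\int_{t_{j-1}}^{t_j}\langle\alpha_s,g\rangle ds,\qquad
\varepsilon_j:=\int_{t_{j-1}}^{t_j}\big\langle(\cS(t_j-s)^*-I)g,\ \alpha_sds+\sigma_sdW_s\big\rangle .
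\]
Accordingly $Z_m=G_m+D_m+J_m$, with
\[
G_m:=\sum_{j\le m}\phi_j\Delta^n_jM,\qquad D_m:=\sum_{j\le m}\phi_jd_j,\qquad
J_m:=\sum_{j\le m}\phi_j\varepsilon_j+\sqrt2\operatorname{Re}\big(zF_m^{h_n}\big).
\]
For every $\theta$, Doob's inequality and \eqref{loc} give
\begin{equation}\label{doob}
\EE\max_mG_m(\theta)^2\le8\,\EE[V_T],\qquad\EE\max_m\Big|\sum_{j\le m}\phi_j(\theta)\varepsilon_j\Big|\le C\eta_n .
\end{equation}
Since $\|h_n\|\le\eta_n$, Lemma \ref{L:levels} shows that, under Assumption \ref{A:times},
\begin{equation}\label{Jbound}
\sup_\cT\|J_m\|_1=O_\PP(\eta_n\log n).
\end{equation}

It remains to describe $G_m$. Suppose that $c\le K$. For $u>0$ and $s\le t_N$, put $j(s):=\lceil ns\rceil$ and
\[
\cE_s(\theta):=\exp\Big(iu\int_0^s\phi_{j(r)}(\theta)dM_r+\frac{u^2}2\int_0^s\phi_{j(r)}(\theta)^2c_rdr\Big).
\]
Then $|\cE_s|\le e^{u^2KT}$ and $d\cE_s=iu\,\cE_s\phi_{j(s)}dM_s$. Since $\phi_j(\theta)^2=1+\cos(2j\theta)$,
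\begin{equation}\label{charf}
e^{u^2V_{t_m}/2}e^{iuG_m}=\cE_{t_m}e^{-u^2\psi_m/2},\qquad\psi_m(\theta):=\sum_{j\le m}\cos(2j\theta)\Delta^n_jV .
\end{equation}
The function $\psi_m$ satisfies
\begin{equation}\label{psi}
\|\psi_m\|_\infty\le KT,\qquad\|\psi_m\|_2^2\le K^2T\Delta_n,\qquad\int\psi_md\nu=0 .
\end{equation}
For a bounded deterministic real function $w$, let $I_s(w):=\int w(\cE_s-1)d\nu$ and $\hat w_j:=\int w\phi_jd\nu$. The stochastic Fubini theorem gives
\begin{equation}\label{recursion}
I_s(w)=iu\int_0^s\big(\hat w_{j(r)}+I_r(w\phi_{j(r)})\big)dM_r .
\end{equation}

\begin{lemma}\label{L:mart}
If $c\le K$, then $\EE\sup_{s\le t_N}|I_s(w)|^2\le8u^2Ke^{4u^2KT}\Delta_n\|w\|_2^2$.
\end{lemma}

\begin{proof}
Let $\chi(s)$ be the supremum of $\EE|I_s(v)|^2$ over all deterministic $v$ with $|v|\le|w|$. The function $\chi$ is bounded, and it is nondecreasing because each $I(v)$ is a martingale. For such $v$ we have $|v\phi_j|\le\sqrt2|w|$, and Bessel's inequality gives $\sum_j\hat v_j^2\le\|w\|_2^2$. Hence \eqref{recursion} and the It\^o isometry yield
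\[
\chi(s)\le2u^2K\Delta_n\|w\|_2^2+4u^2K\int_0^s\chi(r)dr .
\]
The claim follows from the inequalities of Gronwall and Doob.
\end{proof}

\subsubsection{Proof of Theorem \ref{T:main}}

Since $V$ is continuous, it suffices to prove, under Assumption \ref{A:times}, that
\begin{equation}\label{goal}
\sup_\cT\Big|\,\|Z_m\|_{\mu_n}-\sqrt{2V_{t_m}/\pi}\,\Big|\stackrel{\PP}{\longrightarrow}0 .
\end{equation}

\emph{Step 1: the martingale part.} Suppose first that $c\le K$, and put
\[
\delta_n(u):=\EE\max_m\Big|\int\cos(uG_m)d\mu_n-e^{-u^2V_{t_m}/2}\Big|.
\]
By \eqref{charf},
\[
e^{u^2V_{t_m}/2}\int e^{iuG_m}d\mu_n-1=I_{t_m}(\rho_n)+\int\rho_n\cE_{t_m}\big(e^{-u^2\psi_m/2}-1\big)d\nu .
\]
Lemma \ref{L:mart}, \eqref{psi} and \eqref{rho} now give $\delta_n(u)\le C_u\Delta_n^{1/2}\|\rho_n\|_2\to0$ for each $u$. By \eqref{doob} we also have $\delta_n(u)\le\min(2,Cu^2)$. We apply the identity
\[
|x|=\frac2\pi\int_0^\infty\frac{1-\cos(ux)}{u^2}du
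\]
to $G_m(\theta)$, and also to an $N(0,v)$ variable, whose mean modulus is $\sqrt{2v/\pi}$. By dominated convergence,
\begin{equation}\label{step1}
\EE\max_m\Big|\,\|G_m\|_{\mu_n}-\sqrt{2V_{t_m}/\pi}\,\Big|\le\frac2\pi\int_0^\infty\frac{\delta_n(u)}{u^2}du\to0 .
\end{equation}

For general $c$, apply this to $\int_0^\cdot\one_{\{c_s\le K'\}}dM_s$. By the first bound in \eqref{doob}, applied to the discarded part of $M$, the truncation changes the left-hand side of \eqref{step1} by at most $C(\EE\int_0^Tc_s\one_{\{c_s>K'\}}ds)^{1/2}$. This bound does not depend on $n$ and vanishes as $K'\to\infty$. So the left-hand side of \eqref{step1} tends to zero under \eqref{loc} alone.

\emph{Step 2: $g\in D(A^*)$.} In this case $\eta_n=O(\Delta_n)$. By \eqref{rho} and \eqref{Jbound},
\[
\sup_\cT\|J_m\|_{\mu_n}\le\|\rho_n\|_\infty\sup_\cT\|J_m\|_1=O_\PP(n^{-1/2}).
\]
Lemma \ref{L:drift}, applied pathwise, gives $\max_m\|D_m\|_{\mu_n}\to0$. Together with Step 1, this proves \eqref{goal}.

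\emph{Step 3: general $g$.} We indicate the direction by a superscript. For $h\in H$, summation by parts gives
\[
Z^h_m=\sqrt2\operatorname{Re}\big((1-z)F^h_m+z^m\langle Y_{t_m},h\rangle-\langle Y_0,h\rangle\big).
\]
The factor $1/\log n$ in the second bound of \eqref{rho} cancels the factor $\log n$ in Lemma \ref{L:levels}. Therefore
\begin{equation}\label{equi}
\|Z^h_m\|_{\mu_n}\le C\|h\|\big(\|Y_0\|+\|Y_{t_m}\|+\Xi^h_n\big),
\end{equation}
with $C$ independent of $h$ and $n$.

Take $g'\in D(A^*)$ and $h=g-g'$. Then
\[
\big|\|Z^g_m\|_{\mu_n}-\|Z^{g'}_m\|_{\mu_n}\big|\le\|Z^h_m\|_{\mu_n},\qquad
\big|(V^g_t)^{1/2}-(V^{g'}_t)^{1/2}\big|\le\sqrt K\|h\|.
\]
By \eqref{equi}, Assumption \ref{A:times} and Markov's inequality, $\sup_\cT\|Z^h_m\|_{\mu_n}\to0$ in probability as $\|h\|\to0$, uniformly in $n$. Since $D(A^*)$ is dense in $H$, \eqref{goal} follows from Step 2. \qed

\subsubsection{Proof of Theorem \ref{T:rate}}

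We may assume \eqref{loc} and $c\le K$. Write $u=u_n\le1$. All constants are independent of $u$, and all remainders are uniform over $m=\ul$, $t\in\cT$. Put
\[
\Lambda_m:=\sum_{j\le m}(\Delta^n_jM)^2-V_{t_m}=2\int_0^{t_m}\big(M_r-M_{t_{j(r)-1}}\big)dM_r .
\]
By Doob's inequality, $\EE\max_m\Lambda_m^2\le C\Delta_n$.

We use \eqref{recursion} twice. With $w=1$, it gives $I_s(1)=iu\int_0^sI_r(\phi_{j(r)})dM_r$. With $w=\phi_j$ and $r\in(t_{j-1},t_j]$, it gives
\[
I_r(\phi_j)=iu(M_r-M_{t_{j-1}})+iu\int_0^rI_v(\phi_j\phi_{j(v)})dM_v .
\]
By Lemma \ref{L:mart}, the last term has second moment at most $Cu^4\Delta_n$. Substituting and using Doob's inequality, we find
\[
I_{t_m}(1)=-\tfrac12u^2\Lambda_m+O_\PP(u^3\Delta_n^{1/2}).
\]
Next, \eqref{charf} gives
\begin{align*}
e^{u^2V_{t_m}/2}\int e^{iuG_m}d\nu=1+I_{t_m}(1)&+\int\big(e^{-u^2\psi_m/2}-1\big)d\nu\\
&+\int(\cE_{t_m}-1)\big(e^{-u^2\psi_m/2}-1\big)d\nu .
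\end{align*}
By \eqref{psi}, the first integral on the right is $O(u^4\Delta_n)$. Since $\EE\max_m\|\cE_{t_m}-1\|_2^2\le Cu^2$, the second is $O_\PP(u^3\Delta_n^{1/2})$ by the Cauchy--Schwarz inequality. Taking real parts,
\begin{equation}\label{Gexp}
e^{u^2V_{t_m}/2}\int\cos(uG_m)d\nu=1-\tfrac12u^2\Lambda_m+O_\PP(u^3\Delta_n^{1/2}).
\end{equation}

To pass from $G_m$ to $Z_m$, we use
\[
|\cos(uZ_m)-\cos(uG_m)|\le u|J_m|+u^2|G_mD_m|+\tfrac12u^2D_m^2 .
\]
The first term is controlled by \eqref{Jbound}, and $\|D_m\|_2^2=O_\PP(\Delta_n)$ by Lemma \ref{L:drift}. For $\delta\in(0,\pi)$,
\[
\|G_mD_m\|_1\le\|G_m\one_{[0,\delta]}\|_2\|D_m\|_2+\|G_m\|_2\|D_m\one_{[\delta,\pi]}\|_2 .
\]
Here $\EE\max_m\|G_m\one_{[0,\delta]}\|_2^2\le C\delta$ by \eqref{doob}. Letting first $n\to\infty$ and then $\delta\to0$, Lemma \ref{L:drift} gives $\|G_mD_m\|_1=o_\PP(\Delta_n^{1/2})$. Combining this with \eqref{Gexp}, we get
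\[
e^{u^2V_{t_m}/2}\int\cos(uZ_m)d\nu=1-\tfrac12u^2(\Lambda_m+\mathcal R_m),
\]
where $\mathcal R_m$ has the order of the right-hand side of \eqref{expansion}.

In particular $u^2(|\Lambda_m|+|\mathcal R_m|)=o_\PP(1)$. With probability tending to one we may thus take logarithms, and obtain
\[
\widetilde V^n_{t_m}=V_{t_m}+\Lambda_m+\mathcal R_m+O\big(u^2\Lambda_m^2+u^2\mathcal R_m^2\big).
\]
The last term is $O_\PP(\Delta_n)+o_\PP(1)|\mathcal R_m|$, which proves \eqref{expansion}. \qed

\subsubsection{Proof of Corollary \ref{C:clt}}

We localise as before and take $\cT=\{t\}$. Part (i) follows from \eqref{expansion}, because $\Lambda_m=O_\PP(\Delta_n^{1/2})$ and $|V_t-V_{t_m}|\le K\Delta_n$.

In (ii), the right-hand side of \eqref{expansion} is $o_\PP(\Delta_n^{1/2})$. We use the classical central limit theorem \cite[Theorem 5.4.2]{JP12}: if $\int_0^tc_s^2ds<\infty$, then $\sqrt n(\sum_{j\le\ul}(\Delta^n_jM)^2-V_t)$ converges stably to a centred mixed normal variable with conditional variance $2\int_0^tc_s^2ds$. This gives the first claim.

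For the second claim it suffices to show that $\frac n3\sum_{j\le\ul}(\Delta^n_jX)^4\to\int_0^tc_s^2ds$ in probability. Consider first $M$ in place of $X$. On an extension of the probability space, $M=\int\sqrt c\,dB$. If $\sqrt c$ is a bounded simple process, the convergence is the law of large numbers for the increments of $B$. The general case follows by approximating $\sqrt c$ in $L^4(\Omega\times[0,T])$, using Minkowski's inequality and the bound
\[
n\sum_j\EE\Big(\int_{t_{j-1}}^{t_j}f_s\,dB_s\Big)^4\le C\,\EE\int_0^Tf_s^4ds .
\]
The other terms in \eqref{incr} are negligible. Indeed, $\sum_j(d_j^2+\varepsilon_j^2)=O_\PP(\Delta_n+\eta_n^2)$, so $n\sum_j(d_j^4+\varepsilon_j^4)\to0$ in probability. Finally, $n\sum_j\EE\langle Y_{t_{j-1}},h_n\rangle^4\le Cn^2\eta_n^4\to0$ because $\gamma>1/2$. \qed

\subsection{Proofs of results in Section \ref{S:appl}}

\subsubsection{Proof of Theorem \ref{T:analytic}}

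Write $R(\lambda):=(\lambda-A)^{-1}$. We use two facts from \cite[Theorem II.4.6]{EN00}, applied after rescaling the semigroup. If $\cS$ is analytic, then $t\|A\cS(t)\|$ is bounded on bounded intervals. Conversely, $\cS$ is analytic if
\begin{equation}\label{sector}
\|R(a+i\tau)\|\le C/|\tau|\qquad\text{for all }a\ge\omega+1,\ \tau\ne0 .
\end{equation}

\emph{(a) implies (b).} Assume \eqref{loc}, and define the seminorms
\[
|x|_n^2:=\sum_{k=0}^N\|(\cS_n-I)\cS_n^kx\|^2 .
\]
Analyticity gives $\|(\cS_n-I)\cS_n^k\|\le C/(k+1)$ for $k\le N$, so $|x|_n\le C\|x\|$. For $x\in D(A)$ we have $|x|_n^2\le C\Delta_n\|Ax\|^2$. Hence $|x|_n\to0$ for all $x\in H$. Also $|\cS(r)x|_n\le C|x|_n$ for $r\le\Delta_n$.

Let $(f_l)$ be an orthonormal basis of $U$. Minkowski's inequality and the It\^o isometry give
\[
\EE\sum_{j\le N}\|(\cS_n-I)Y_{t_{j-1}}\|^2\le C\,\EE\bigg[|Y_0|_n^2+\Big(\int_0^T|\alpha_s|_nds\Big)^2+\int_0^T\sum_l|\sigma_sf_l|_n^2ds\bigg].
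\]
The right-hand side tends to zero by dominated convergence. Now let $\bar Y_t:=\int_0^t\alpha_sds+\int_0^t\sigma_sdW_s$. Then
\[
\Delta^n_jY-\Delta^n_j\bar Y=(\cS_n-I)Y_{t_{j-1}}+\int_{t_{j-1}}^{t_j}(\cS(t_j-s)-I)\,d\bar Y_s .
\]
The expected sum of the squared norms of the last terms also tends to zero, by strong continuity and dominated convergence. So $\EE\sum_j\|\Delta^n_jY-\Delta^n_j\bar Y\|^2\to0$, while $\EE\sum_j\|\Delta^n_j\bar Y\|^2\le C$.

Since $\|x^{\otimes2}-y^{\otimes2}\|_{\HS}\le\|x-y\|^2+2\|x-y\|\|y\|$, it is enough to prove (b) with $\bar Y$ in place of $Y$. This is the law of large numbers for the $SARCV$ with $\cS\equiv I$, which holds for every mild It\^o process \cite[Theorem 3.1]{BSV24}.

\emph{(b) implies (c).} Take $U=\R$ and $\sigma=b$, and test the operators in (b) against $g$.

\emph{(c) implies (a).} By Lemma \ref{L:gauss}, the bounded bilinear maps
\[
H\times H\to L^2(0,\tfrac12),\qquad(b,g)\mapsto\sqrt n\,\langle(\cS_n-I)\cS(\cdot)b,g\rangle,
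\]
are pointwise bounded in $n$. Two applications of the Banach--Steinhaus theorem show that their norms are bounded, and this carries over to the complexification.

Let $\lambda=a+i\tau$ with $a\ge\omega+1$. Split $R(\lambda)b=\int_0^\infty e^{-\lambda s}\cS(s)b\,ds$ into integrals over $[\frac k2,\frac{k+1}2]$. On each, use the Cauchy--Schwarz inequality and the above bound for the pair $(\cS(k/2)b,g)$. This gives
\[
\|(\cS_n-I)R(\lambda)\|\le\frac{C}{\sqrt{an}}\sum_{k\ge0}e^{-(a-\omega)k/2}\le\frac{C}{\sqrt{an}} .
\]
As in Kato's characterisation of analytic semigroups \cite{Ka70}, we now match the step size to the frequency. We have the identity
\[
(1-e^{-\lambda\Delta_n})R(\lambda)=\int_0^{\Delta_n}e^{-\lambda s}\cS(s)ds+e^{-\lambda\Delta_n}(\cS_n-I)R(\lambda).
\]
For $|\tau|\ge3\pi$, choose $n=\lceil|\tau|/\pi\rceil$. Then $|\tau|\Delta_n\in[\pi/2,\pi]$, so $|1-e^{-\lambda\Delta_n}|\ge1$. Hence, for some constant $C_0$,
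\[
\|R(a+i\tau)\|\le C_0\big(|\tau|^{-1}+(a|\tau|)^{-1/2}\big).
\]
Fix $\epsilon\in(0,1]$ with $4C_0\sqrt\epsilon\le1$, and let $|\tau|\ge\tau_0:=\max(3\pi,(\omega+1)/\epsilon)$. If $a\ge\epsilon|\tau|$, then $\|R(\lambda)\|\le2C_0/(\sqrt\epsilon|\tau|)$. If $a<\epsilon|\tau|$, put $\lambda_0:=\epsilon|\tau|+i\tau$. Then $|\lambda-\lambda_0|\,\|R(\lambda_0)\|\le\frac12$, and the resolvent identity gives $\|R(\lambda)\|\le2\|R(\lambda_0)\|$. Finally, for $|\tau|<\tau_0$ we have $\|R(\lambda)\|\le\kappa\le\kappa\tau_0/|\tau|$. This proves \eqref{sector}. \qed

\subsubsection{Proof of Proposition \ref{P:lower}}

(i) In $\mathcal M_\gamma$, both \eqref{loc} and $c\le K$ hold with $K=16$. Moreover $D_m=0$ and $\eta_n\le2\pi\Delta_n^\gamma$. Every remainder in the proof of Theorem \ref{T:rate} is then controlled by a moment bound whose constant is the same for all models in the class.

(ii) We have $\langle\cS(r)e_k,e_k\rangle=\cos(\pi kr)$ and
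\[
\|(\cS(r)^*-I)e_k\|=2|\sin(\pi kr/2)|\le2(\pi kr/2)^\gamma .
\]
Put $\epsilon:=n^{-\gamma}$, $g:=1+\epsilon e_{2n}$ and $b_\pm:=1\pm e_{2n}$. Both pairs $(b_\pm,g)$ belong to $\mathcal M_\gamma$. Since $nt_j$ is an integer,
\[
X_{t_j}=\int_0^{t_j}\big(1\pm\epsilon\cos(2\pi ns)\big)dB_s .
\]
For either sign, the increments are independent $N(0,(1+\epsilon^2/2)\Delta_n)$ variables. The targets $V_1=(1\pm\epsilon)^2$ differ by $4\epsilon$. So in one of the two models the error is at least $2n^{-\gamma}$ with probability at least $\frac12$.

Now take $g=1$, and let $b$ be the constant $1$ or the constant $\sqrt v$, where $v=1+n^{-1/2}$. The Kullback--Leibler divergence between the two laws of the data is $\frac n2(v-1-\log v)\le\frac14$. By Pinsker's inequality their total variation distance is below $\frac12$. So in one of these models the error is at least $\frac12n^{-1/2}$ with probability at least $\frac14$.

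(iii) Take $b=e_n$ and $g=\epsilon e_n$. Then $f(s)=\epsilon\cos(\pi ns)$, $f(s+\Delta_n)=-f(s)$ and $V_1=\epsilon^2$. Lemma \ref{L:gauss} gives $\EE[RV^n_1]\ge n\epsilon^2/3$. \qed

\subsubsection{Proof of Proposition \ref{P:Lp}}

Fix $\beta\in(1/p,1/2)$. Put $g_0:=1$, $g_k:=k^{-\beta}$ for $k\ge1$, and $g:=1+\sum_{k\ge1}g_ke_k$. Splitting the sum at $k=1/|x|$ and summing the tail by parts shows that the partial sums are bounded by $C|x|^{\beta-1}$ for $0<|x|\le1$. Since $(1-\beta)p'<1$, the series converges in $L^{p'}(\mathbb T)$.

For $|r|\le1$ we have the Fourier expansion
\[
e^{-|r|}=\sum_{k\ge0}\lambda_k\cos(\pi kr),\qquad\lambda_0=1-e^{-1},\quad\lambda_k=\frac{2(1-(-1)^ke^{-1})}{1+\pi^2k^2}.
\]
The numbers $q_k:=\lambda_k/g_k^2$ are positive, and they are summable because $\beta<1/2$. Let $(b_l)$ enumerate the functions $\sqrt{q_0}$, $\sqrt{2q_k}\cos(\pi kx)$ and $\sqrt{2q_k}\sin(\pi kx)$, $k\ge1$. Then $\sum_l\sup_xb_l(x)^2<\infty$. For independent Brownian motions $B^l$, the Gaussian series
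\[
\sum_lb_lB^l_t\qquad\text{and}\qquad Y_t:=\sum_l\int_0^t\cS(t-s)b_l\,dB^l_s
\]
therefore converge in $L^p(\Omega\times\mathbb T)$. The first is an $L^p(\mathbb T)$-valued Wiener process, and $Y$ is the mild solution driven by it. We have $V_t=t\sum_kq_kg_k^2=t$. For $s\le t\le1$, the addition formula for the cosine gives
\[
\EE[\langle Y_s,g\rangle\langle Y_t,g\rangle]=s\sum_{k\ge0}q_kg_k^2\cos(\pi k(t-s))=se^{-(t-s)} .
\]

For the second process, let $Y'_t$ be the constant function on $\mathbb T$ with value
\[
\xi_t:=\int_0^te^{-(t-r)}\sqrt{1+2r}\,dB_r .
\]
Translations fix constants, so $Y'$ has the form \eqref{mild} with $\alpha_t=-Y'_t$ and $\sigma_t=\sqrt{1+2t}$. Thus $V'_t=t+t^2$. Moreover $\langle Y'_t,g\rangle=\xi_t$, and for $s\le t$,
\[
\EE[\xi_s\xi_t]=e^{-s-t}\int_0^se^{2r}(1+2r)dr=se^{-(t-s)} .
\]
The two observed processes are centred Gaussian with the same covariance, so they have the same law. \qed

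\section{Discussion and outlook}\label{S:disc}

The semigroup adjustment of \cite{BSV22} removes the effect of past shocks by computing it from the full state. We have shown that, in a Hilbert space, this effect can also be separated from the new shocks within a single time series. It may carry almost all of the $L^2$ mass of the cosine transform, which is why realised variance can diverge. By \eqref{equi}, however, it is negligible in $L^1(\mu_n)$, whereas the new shocks are spread evenly over all frequencies. Proposition \ref{P:Lp} shows that the semigroup property alone does not give this separation: in $L^p$, past shocks can imitate new ones exactly.

Some questions remain. For $\gamma\le1/2$, our upper and lower bounds differ by a factor $\log n$. The central limit theorem does not include the endpoint $\gamma=1/2$, which is covered for the $SARCV$. We have also assumed exact observations on a regular grid and a continuous driver. Jumps and measurement errors are themselves spread over all frequencies, so they would need a further correction.

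\appendix
\section{Proofs of some technical results}

\begin{proof}[Proof of Lemma \ref{L:res}]
Let $p_k:=4^{-k}\binom{2k}{k}$ be the Taylor coefficients of $(1-x)^{-1/2}$. Since $(p_k/p_{k-1})^2=(1-\frac1{2k})^2\le\frac k{k+1}$, we have $p_k^2\le1/(k+1)$. As $\|r_n^k\cS_n^k\|\le\kappa e^{-k/n}$, the series
\[
P(z):=\sum_{k\ge0}p_kz^kr_n^k\cS_n^k
\]
converges absolutely in operator norm, and $P(z)^2=R_n(z)$. Hence
\[
\|L^*R_n(z)^*h\|\le\|P(z)L\|_{\HS}\,\|P(z)^*h\|.
\]
Note that $\sum_{k\ge0}e^{-2k/n}/(k+1)\le2+\log n$, and that $\nu$ is at most twice the uniform distribution on the circle. Parseval's identity for Hilbert space-valued functions therefore gives
\[
\int\|P(z)L\|_{\HS}^2d\nu\le2\sum_kp_k^2\|r_n^k\cS_n^kL\|_{\HS}^2\le2\kappa^2(2+\log n)\|L\|^2_{\HS}.
\]
In the same way, $\int\|P(z)^*h\|^2d\nu\le2\kappa^2(2+\log n)\|h\|^2$. The first claim follows from the Cauchy--Schwarz inequality. For the second, take $L:\R\to H$ with $L1=x$.
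\end{proof}

\begin{proof}[Proof of Lemma \ref{L:drift}]
Let $d_j:=\int_{t_{j-1}}^{t_j}a_sds$. We always have
\begin{equation}\label{Dapriori}
\|D_m\|_\infty\le\sqrt2\|a\|_{L^1(0,T)},\qquad\|D_m\|_2^2=\sum_{j\le m}d_j^2\le\Delta_n\|a\|^2_{L^2(0,T)} .
\end{equation}
If $a\in C^1[0,T]$, then $d_j=O(\Delta_n)$ and $d_j-d_{j-1}=O(\Delta_n^2)$. Thus, uniformly in $m$ and $\theta$,
\[
(1-z)\sum_{j=1}^mz^jd_j=zd_1-z^{m+1}d_m+\sum_{j=2}^mz^j(d_j-d_{j-1})=O(\Delta_n).
\]
So $|D_m(\theta)|\le C_a\Delta_n/\theta$, which gives both limits for such $a$. The general case follows from \eqref{Dapriori}, because $C^1[0,T]$ is dense in $L^1(0,T)$ and in $L^2(0,T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gauss}]
We have $X_t=\int_0^t\langle f(t-s),dW_s\rangle$. By the It\^o isometry,
\[
\EE[(\Delta^n_jX)^2]\ge\int_0^{t_{j-1}}\|f(s+\Delta_n)-f(s)\|^2ds .
\]
There are $\lfloor n/2\rfloor\ge n/3$ indices $j\le n$ with $t_{j-1}\ge\frac12$, which proves the first claim. The increments are centred and jointly Gaussian, so $\EE[(RV^n_1)^2]\le3(\EE[RV^n_1])^2$. The Paley--Zygmund inequality gives $\PP(RV^n_1\ge\frac12\EE[RV^n_1])\ge\frac1{12}$, and the second claim follows.
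\end{proof}

\end{document}
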